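# Compound Estimation with Unknown Symmetric Noise in Sparse and Asymmetric Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate $p$ location parameters, each observed once, when the common noise density is symmetric but unknown. The benchmark is the best component-wise rule of an oracle who knows the noise density and the empirical distribution of the parameters, under absolute or squared error. Suppose that the parameters lie in a given closed set $S$, that their mean absolute value is bounded, and that at most a fraction $w\in(0,1/2]$ of them are non-zero. Suppose also that the noise is log-concave, with variance bounded away from zero and infinity. We prove that the oracle risk is asymptotically attainable, for all such bounds, if and only if $S$ contains no pair of opposite non-zero values. The constant $1/2$ cannot be increased. For bounded parameters and $w<1/2$, we construct an estimator and bound its regret under every symmetric noise density. For a class of smooth symmetric densities we also find the order of the minimax regret. If at most a fraction $w_-$ of the parameters have the minority sign, it is $w_-+\log\log p/\log p$ for absolute error and $w_-+(\log\log p/\log p)^4$ for squared error.

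**Keywords:** Asymmetric parameter space, compound decision problem, deconvolution, empirical Bayes, minimax regret, unknown noise distribution.

## 1 Introduction

Robbins (1951) observed that a statistician facing many similar decision problems can do nearly as well as if the empirical distribution of the parameters were known. The standard example is the estimation of $\boldsymbol\mu=(\mu_1,\dots,\mu_p)$ from
$$y_i=\mu_i+z_i,\qquad z_i\overset{iid}{\sim}\varphi,\qquad \varphi\text{ a symmetric density}.\tag{1.1}$$
For normal noise, Johnstone and Silverman (2004) obtained empirical Bayes estimators which adapt to sparsity, and Jiang and Zhang (2009) attained the risk of Robbins' oracle. These results take $\varphi$ to be known.

Zhang, Zhang and Wells (2008, 2010) studied (1.1) with log-concave $\varphi$. They pointed out that parameters in genomics and proteomics tend to be asymmetric as well as sparse: one sign predominates, or the two signs come with different magnitudes. They used this to choose separate upper and lower thresholds, and they closed by asking what can be done when the scale of $\varphi$ is unknown. The question is serious in their applications. Between a fifth and a third of the parameters are estimated to be non-zero there, so the data cannot be treated as a sample of pure noise.

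Most work on unknown noise relies on additional information. Butucea and Matias (2005) and Kim and Sen (2026) consider a known shape with an unknown scale. Li and Vuong (1998) use replicates, and Gassiat et al. (2022) use multivariate observations with independent noise components. Chen et al. (2026) study noise that is approximately normal. Comminges et al. (2021) obtain worst-case rates for sparse vectors over classes of noise distributions, which is a different goal from matching the oracle at each $\boldsymbol\mu$.

The closest work starts from the fact that symmetric noise preserves the phase of a characteristic function modulo $\pi$. Bordes et al. (2006) and Hunter et al. (2007) settled identifiability for mixing distributions with two or three support points. Butucea and Vandekerkhove (2014) estimated finite mixtures by a phase criterion similar to (2.2) below. Delaigle and Hall (2016) and Florens et al. (2020) allow general mixing distributions, but assume that the true one can be singled out from its phase or its odd cumulants.

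Here we show that sparsity and asymmetry together can replace knowledge of the noise. If at least half of the parameters vanish and no non-zero value occurs with both signs, then the distribution of the observations determines both the mixing distribution and any log-concave noise (Theorem 2.1). This gives a necessary and sufficient condition on the parameter space for Robbins' goal to be attainable with unknown log-concave noise (Theorem 2.2). For bounded parameters, we then give an estimator that needs no shape constraint on the noise (Theorem 2.3), and matching minimax bounds for smooth noise (Theorem 2.4).

Some ingredients are borrowed. The one-signed case of Theorem 2.1 is a form of the minimum phase principle of signal processing; see Hayes et al. (1980). The passage from low frequencies to moments, and from moments to Wasserstein distance, is in the spirit of Gassiat et al. (2022) and Wu and Yang (2020). The lower bounds use moment matching, as in Lepski et al. (1999) and Cai and Low (2011).

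## 2 Attaining the Oracle Risk with Unknown Noise

### 2.1 Definitions

Throughout, $q\in\{1,2\}$, $\delta_x$ is the unit mass at $x$, and $G_{\boldsymbol\mu}=p^{-1}\sum_i\delta_{\mu_i}$. For a rule $t:\mathbb R\to\mathbb R$, put
$$r(t;G,\varphi)=\iint|t(y)-\theta|^q\varphi(y-\theta)\,dy\,dG(\theta),\qquad r^*(G,\varphi)=\inf_t r(t;G,\varphi).$$
The infimum is attained by the posterior median if $q=1$ and by the posterior mean if $q=2$. The *regret* of a possibly randomized estimator $\tilde{\boldsymbol\mu}$ is
$$\mathrm{Reg}_q(\tilde{\boldsymbol\mu};\boldsymbol\mu,\varphi)=\frac1p\sum_{i=1}^pE|\tilde\mu_i-\mu_i|^q-r^*(G_{\boldsymbol\mu},\varphi).$$
The *minimax regret* over a parameter space $\Theta$ and a class $\mathcal F$ of densities is
$$\mathcal R_q(\Theta,\mathcal F)=\inf_{\tilde{\boldsymbol\mu}}\ \sup_{\boldsymbol\mu\in\Theta,\ \varphi\in\mathcal F}\mathrm{Reg}_q(\tilde{\boldsymbol\mu};\boldsymbol\mu,\varphi).$$

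**Definition 2.1.** A set $S\subset\mathbb R$ is *asymmetric* if $S\cap(-S)\subset\{0\}$. A distribution is asymmetric if it is concentrated on an asymmetric Borel set.

**Definition 2.2.** For $\kappa\in(0,1]$, a set $S$ is *$\kappa$-asymmetric* if $|x+u|\ge\kappa$ whenever $x,u\in S$ and $x>0>u$. The *defect* $\eta_\kappa(\boldsymbol\mu)$ is the smallest fraction of components of $\boldsymbol\mu$ whose deletion leaves a $\kappa$-asymmetric set of values.

Let $p_-$ and $p_+$ count the negative and positive components of $\boldsymbol\mu$. Then $\eta_\kappa(\boldsymbol\mu)\le\min(p_-,p_+)/p$, with equality if $\kappa=1$ and $\boldsymbol\mu\in[-1,1]^p$.

For a finite signed measure $\nu$, we write $\hat\nu(\xi)=\int e^{i\xi x}d\nu(x)$, and $\nu^\vee$ for its reflection about zero. The symbol $\|\cdot\|$ denotes the total variation norm, or the $L^1$ norm of a function.

### 2.2 A Necessary and Sufficient Condition

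**Theorem 2.1.** *Let $G_0,G_1$ be asymmetric distributions, each with mass at least $1/2$ at zero. Let $P_0,P_1$ be distributions symmetric about zero, and assume that $\hat P_0$ does not vanish identically on any interval. If $G_0*P_0=G_1*P_1$, then $G_0=G_1$ and $P_0=P_1$.*

The two asymmetric sets need not be the same. The condition on $\hat P_0$ holds for every log-concave distribution, since its characteristic function is analytic.

Let $\mathcal L(L)$ be the class of symmetric log-concave densities with variance in $[1/L,L]$, and let
$$\Theta_p(S,w,L)=\Big\{\boldsymbol\mu\in S^p:\ p_-+p_+\le wp,\ \ \frac1p\sum_i|\mu_i|\le L\Big\}.$$
We say that *the oracle is attainable for $(S,w)$* if $\mathcal R_q(\Theta_p(S,w,L),\mathcal L(L))\to0$ as $p\to\infty$, for every $L>1$.

**Theorem 2.2.** *Let $S$ be a closed set containing zero, and let $q\in\{1,2\}$.*

*(i) If $0<w\le1/2$, the oracle is attainable for $(S,w)$ if and only if $S$ is asymmetric.*

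*(ii) If $w>1/2$ and $S\supset\{0,a,2a\}$ for some $a\ne0$, the oracle is not attainable.*

**Remark 1:** For non-negative parameters, $S=[0,\infty)$, the oracle is therefore attainable exactly when $w\le1/2$.

**Remark 2:** The oracle is at least as good as every generalized shrinkage or thresholding rule of Zhang et al. (2008), even one tuned with knowledge of $\boldsymbol\mu$ and $\varphi$.

### 2.3 An Empirical Bayes Construction

The estimator behind Theorem 2.2 depends on $S$ and $L$. For $\boldsymbol\mu\in[-1,1]^p$, we now give one that depends only on $q$ and on two constants, $\bar w\in(0,1/2)$ and $\kappa\in(0,1]$.

A distribution $G=\gamma\delta_0+H$ with $\gamma=G(\{0\})\ge1-\bar w$ has the convolution inverse
$$G^{-1}=\sum_{k\ge0}(-1)^k\gamma^{-k-1}H^{*k},\qquad\|G^{-1}\|\le\frac1{1-2\bar w}.\tag{2.1}$$
Put $J(u)=\int|u(\xi)|^2(1+\xi^2)^{-1}d\xi$ and $h=p^{-1/4}$. Split the indices into two groups by independent fair coins. For each group $I$, let $F=(2/p)\sum_{i\in I}\delta_{y_i}$ and proceed as follows.

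1. Consider the vectors $\mathbf m\in[-1,1]^p$ with at most $\bar wp$ non-zero components that satisfy
$$J\big(\mathrm{Im}(\hat F\,\overline{\hat G_{\mathbf m}})\big)\le p^{-1/2}.\tag{2.2}$$
Take the lexicographically first one with the smallest defect $\eta_\kappa(\mathbf m)$, or $\mathbf m=0$ if there is none. Put $\tilde G=G_{\mathbf m}$.
2. Put $\tilde f(y)=F([y-h,y+h])/(2h)$ and $\tilde\varphi=\tilde G^{-1}*\tilde f$. The function $\tilde\varphi$ need not be non-negative.
3. Let $\tilde t(y)$ be the smallest minimizer over $a\in[-1,1]$ of $\int|a-\theta|^q\tilde\varphi(y-\theta)\,d\tilde G(\theta)$. Set $\tilde\mu_i=\tilde t(y_i)$ for $i\notin I$.

Write
$$\ell_p=\frac{\log\log p}{\log p},\qquad\omega(d)=\sup_{|u|\le d}\|\varphi(\cdot-u)-\varphi\|,$$
and let $W_1$ be the Wasserstein distance. Choose $\xi_0\in(0,1]$ such that $\hat\varphi\ge1/2$ on $[-\xi_0,\xi_0]$.

**Theorem 2.3.** *There are constants $C=C(\bar w,\kappa)$ and $p_0=p_0(\xi_0)$ with the following property. Let $\varphi$ be any symmetric density, let $p\ge p_0$, and let $\boldsymbol\mu\in[-1,1]^p$ have at most $\bar wp$ non-zero components. With $d=\eta_\kappa(\boldsymbol\mu)+\ell_p$,*
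$$E\,W_1(\tilde G,G_{\boldsymbol\mu})\le Cd,\qquad\mathrm{Reg}_q(\tilde{\boldsymbol\mu};\boldsymbol\mu,\varphi)\le C\big\{d+\omega(d)+P(|z_1|>p^{1/4})\big\}.$$
*If $|\hat\varphi(\xi)|\ge c_0(1+|\xi|)^{-\beta}$ for all $\xi$, where $c_0,\beta>0$, then $\ell_p$ may be replaced by $p^{-1/(8\beta+4)}$, with $C$ depending also on $c_0$ and $\beta$.*

**Remark 3:** Every density has $\omega(d)\to0$ as $d\to0$. So the bound tends to zero whenever the defect does, with no moment or shape condition on the noise. On $\mathcal L(L)$ we have $\omega(d)\le2\varphi(0)d$, and the regret is uniformly $O(\eta_\kappa(\boldsymbol\mu)+\ell_p)$.

For the exact rates, let
$$\Theta_p^{\pm}(w_-,w_+)=\{\boldsymbol\mu\in[-1,1]^p:\ p_-\le w_-p,\ p_+\le w_+p\}.$$
Let $\mathcal F(L)$ consist of the symmetric $C^4$ densities for which $E|z_1|$, $\|\varphi'\|,\dots,\|\varphi^{(4)}\|$ and the Fisher information $\int\varphi'^2/\varphi$ are all at most $L$.

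**Theorem 2.4.** *Fix $0<w_+\le\bar w<1/2$ and $L\ge L_0$, where $L_0$ is an absolute constant. For all large $p$, uniformly in $0\le w_-\le\min(w_+,\bar w-w_+)$,*
$$\mathcal R_1\big(\Theta_p^{\pm}(w_-,w_+),\mathcal F(L)\big)\asymp w_-+\ell_p,\qquad\mathcal R_2\big(\Theta_p^{\pm}(w_-,w_+),\mathcal F(L)\big)\asymp w_-+\ell_p^4.$$
*The estimator above with $\kappa=1$ attains both rates. The lower bound of order $\ell_p^4$ already holds for the log-concave members of $\mathcal F(L)$. The lower bound of order $\ell_p$ already holds for known standard normal noise.*

**Remark 4:** Take $w_-=0$. Under absolute error, the rate over the whole class $\mathcal F(L)$ is the same as for known normal noise. Under squared error, not knowing the noise has a price, since the regret with known normal noise is polynomially small (Jiang and Zhang, 2009).

## 3 Illustrations of the Theory

### 3.1 A Posterior Mean Formula without the Noise Density

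Let $G=\gamma(\delta_0+H)$ be supported on $[0,1]$, with $\gamma=G(\{0\})>1/2$. Let $\varphi$ be log-concave, and put $f=G*\varphi$. The series $\lambda=\sum_{k\ge1}(-1)^{k-1}H^{*k}/k$ defines a finite signed measure on $(0,\infty)$, and $\log\hat G=\log\gamma+\hat\lambda$. Since $\mathrm{Re}\,\hat G>0$ and $\hat\varphi$ is real,
$$\int_0^\infty\sin(\xi x)\,d\lambda(x)=\arctan\frac{\mathrm{Im}\,\hat f(\xi)}{\mathrm{Re}\,\hat f(\xi)}\quad\text{for almost every }\xi.$$
Thus $f$ determines $\lambda$. Differentiating $\hat G=\gamma e^{\hat\lambda}$ and multiplying by $\hat\varphi$ gives
$$E(\theta\mid y)=\frac1{f(y)}\int_0^\infty xf(y-x)\,d\lambda(x).$$
Like Tweedie's formula, this expresses the Bayes rule through the marginal density. Here the same expression serves for every symmetric log-concave noise.

### 3.2 The Examples of Zhang, Zhang and Wells

One set of simulations in Zhang et al. (2008) uses values such as $\{0,3,-6\}$, with at most 10% of the parameters non-zero. When $p_-=p_+$, their estimator could do worse than its symmetric predecessor. These sets are asymmetric in our sense whatever the counts, so Theorem 2.2 applies. After rescaling, Theorem 2.3 applies with zero defect for small $\kappa$.

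For their proteomics data, they estimate weights $0$ and $0.2767$ for the negative and positive parameters. For their genomics data, they report 139 negative and 3,275 positive parameters among 16,734, which gives a non-zero fraction of $0.204$ and a defect below $0.009$. These figures were computed under a normal model and are only suggestive, but both lie well within the range covered here.

## 4 Proofs of the Theorems

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 4.1 Proof of Theorem 2.1

Multiply $\hat G_0\hat P_0=\hat G_1\hat P_1$ by $\overline{\hat G_1}$ and take imaginary parts. This gives $\hat P_0\,\mathrm{Im}(\hat G_0\overline{\hat G_1})=0$. By continuity the second factor vanishes everywhere, so $G_1*G_0^\vee$ is symmetric.

Write $G_j=\gamma_j(\delta_0+H_j)$, where $H_j$ has no mass at zero and has total mass $a_j\le1$. Let $b$ be the mass of $H_0\wedge H_1$. Choose densities $k_j$ of $H_j$ with respect to a symmetric dominating measure, such that $k_j(x)k_j(-x)=0$ for all $x$. Asymmetry makes this possible.

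Put $k=k_1-k_0$. The numbers $k(x)$ and $k(-x)$ cannot both be positive, and cannot both be negative. Hence the odd function $s(x)=\mathrm{sgn}\{k(x)-k(-x)\}$ satisfies $sk=|k|$. Integrating $s$ against the symmetric measure $(\delta_0+H_1)*(\delta_0+H_0^\vee)$ gives
$$0=\|H_1-H_0\|+\iint s(x-u)\,dH_1(x)\,dH_0(u).$$
The measure $H_1\otimes H_0$ dominates $(H_0\wedge H_1)\otimes(H_0\wedge H_1)$, against which $s(x-u)$ integrates to zero. Therefore $a_0+a_1-2b\le a_0a_1-b^2$, that is,
$$(1-b)^2\le(1-a_0)(1-a_1).$$
Since $b\le a_j\le1$, this forces $a_0=a_1=b$. Thus $H_0=H_1$ and $G_0=G_1$.

Finally, $\hat G_0(\xi)=0$ requires that $H_0\neq0$ and that $\cos\xi x=-1$ for $H_0$-almost every $x$. This can hold for only countably many $\xi$. So $\hat P_0=\hat P_1$ on a dense set, and $P_0=P_1$. □

### 4.2 Proof of Theorem 2.2

All our lower bounds use the following two-point reduction.

**Lemma 4.1.** *For $j=0,1$, let $G_j$ be supported on $[-B,B]$ with $G_j^{\otimes p}(\Theta)\ge1-\alpha$, and let $f_j=G_j*\varphi_j$. Assume that $\|f_0-f_1\|\le1/p$, and put*
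$$\Delta=\inf_t\sum_{j=0,1}\{r(t;G_j,\varphi_j)-r^*(G_j,\varphi_j)\}.$$
*Then $\mathcal R_q(\Theta,\{\varphi_0,\varphi_1\})\ge\Delta/4-(2B)^q\alpha$ whenever the right side is positive.*

*Proof.* We may restrict $\Theta$ to $[-B,B]^p$ and truncate the estimator to this cube. In model $j$, draw the $\mu_i$ independently from $G_j$. Since $r^*$ is concave in $G$, we have $E\,r^*(G_{\boldsymbol\mu},\varphi_j)\le r^*(G_j,\varphi_j)$.

Given the other observations and any randomization, $\tilde\mu_i$ is a rule applied to $y_i$. The laws of the other observations in the two models have a common part of mass at least $1/2$. Hence the two expected regrets sum to at least $\Delta/2$. The event $\boldsymbol\mu\notin\Theta$ contributes at most $(2B)^q\alpha$ to each. □

Let $\phi_a$ be the $N(0,a^2)$ density, and let $\phi=\phi_1$. We will use the fact that
$$\phi_a*K\text{ is log-concave for every distribution }K\text{ on }[-|a|,|a|].\tag{4.1}$$
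Indeed, the second derivative of its logarithm is $v/a^4-1/a^2$, where $v\le a^2$ is the variance of a distribution on that interval.

*Necessity in (i).* Suppose that $\pm a\in S$ with $a>0$. Take
$$G_0=\delta_0,\quad G_1=(1-w/2)\delta_0+(w/4)(\delta_a+\delta_{-a}),\quad\varphi_0=G_1*\phi_a,\quad\varphi_1=\phi_a.$$
The marginals coincide, and by (4.1) both noise densities lie in $\mathcal L(L)$ for large $L$. The Bayes action is zero in the first model and tends to $a$ as $y\to\infty$ in the second. So $\Delta>0$. Lemma 4.1 applies, with $\alpha\to0$ by the law of large numbers.

*Part (ii).* Choose $b\in(0,1)$ with $(1+b)/2<w$. Put
$$K_0=\tfrac12(\delta_{-a}+\delta_a),\quad K_1=(1-b)K_0+b\delta_0,\quad G_j=\delta_a*K_j,\quad\varphi_j=K_{1-j}*\phi_a.$$
Again the two models have the same marginal $f$, and the noise densities are log-concave.

If $q=2$, the posterior means $t_j$ differ, because $\int yt_j(y)f(y)\,dy=\int\theta^2dG_j$ depends on $j$. If $q=1$, take $y\ne a$ close to $a$. The unique posterior median is then $a$ under $G_1$, and is $0$ or $2a$ under $G_0$. In both cases $\Delta>0$, and Lemma 4.1 applies.

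*Sufficiency in (i).* Let $\mathcal K$ be the set of pairs $(G,\varphi)$ with $G(S)=1$, $G(\{0\})\ge1/2$, $\int|\theta|\,dG\le L$ and $\varphi\in\mathcal L(L)$. Give it the weak topology in $G$ and the $L^1$ topology in $\varphi$. The members of $\mathcal L(L)$ are unimodal and have a common envelope $Ce^{-c|z|}$, so $\mathcal K$ is compact by the theorems of Helly and Prokhorov.

The map from $(G,\varphi)$ to the distribution function of $G*\varphi$ is continuous in the supremum norm, and it is injective by Theorem 2.1. Hence the Kolmogorov distance between marginals metrizes $\mathcal K$.

We claim that $r^*$ is lower semicontinuous on $\mathcal K$. Let $r^*_M$ be the Bayes risk for the loss $\min(|a-\theta|^q,M)$. Under this loss, the risk function of every rule is bounded by $M$ and is Lipschitz in $\theta$, with a constant depending only on $M$ and $L$. It changes by at most $M\|\varphi_0-\varphi_1\|$ when $\varphi_0$ is replaced by $\varphi_1$. So $r^*_M$ is continuous.

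Moreover, $r^*_M\uparrow r^*$ as $M\to\infty$. To see this, fix $y$. If the minimal posterior risks stay bounded, then nearly optimal actions stay bounded, and Fatou's lemma applies along a convergent subsequence. Monotone convergence in $y$ now proves the claim.

Fix $\varepsilon>0$. Each point of $\mathcal K$ has a continuous rule $t$, with $t(y)-y$ bounded, such that $r(t;\cdot)<r^*+\varepsilon$ at that point. This holds because bounded continuous functions are dense in $L^q(G*\varphi)$. For such a rule $r(t;\cdot)$ is continuous, so the set $\{r(t;\cdot)<r^*+\varepsilon\}$ is open. Finitely many of these sets, belonging to rules $t_1,\dots,t_m$, cover $\mathcal K$. Let $\lambda$ be a Lebesgue number of this cover.

From a finite $\lambda/4$-net of $\mathcal K$, select the point whose marginal is nearest to the empirical distribution function. Apply to every $y_i$ a rule $t_j$ whose set contains the $\lambda$-ball about that point. With probability tending to one uniformly, the empirical distribution function is within $\lambda/4$ of that of $G_{\boldsymbol\mu}*\varphi$. The ball then contains $(G_{\boldsymbol\mu},\varphi)$.

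The average loss of each fixed $t_j$ has bounded mean $r(t_j;G_{\boldsymbol\mu},\varphi)$ and variance $O(1/p)$. Hence the regret is at most $\varepsilon+o(1)$, uniformly. The minimax regret is non-negative, as $\boldsymbol\mu=0$ shows, so it tends to zero. □

### 4.3 Proof of Theorem 2.3

If $g^{(k-1)}$ is Lipschitz, put $|g|_k=\max_{0\le j\le k}\|g^{(j)}\|_\infty$. Define $|\nu|_{-k}=\sup\{\int g\,d\nu:|g|_k\le1\}$, and note that $|\nu*\rho|_{-k}\le|\nu|_{-k}\|\rho\|$.

**Lemma 4.2.** *Let $A$ be a signed measure on $[-2,2]$ with moments $m_j$, and let $1\le k\le4\le N$. Then, with absolute constants,*
$$|A|_{-k}\le C\|A\|N^{-k}+C^N\max_{j\le N}|m_j|.\tag{4.2}$$
*If also $\|A\|\le2$ and $|\hat A|\le\varepsilon$ on $[-\xi_0,\xi_0]$, where $\xi_0\le1$, then*
$$\max_{j\le N}|m_j|\le C^N\big(N!\,\xi_0^{-N}\varepsilon+1/N!\big).\tag{4.3}$$

*Proof.* A polynomial of degree $n$ bounded by one on $[-1,1]$ has Chebyshev coefficients bounded by two. The absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. So the absolute coefficients of the polynomial sum to at most $3^{n+1}$.

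By Jackson's theorem, every $g$ with $|g|_k\le1$ is within $CN^{-k}$ of a polynomial of degree $N$ on $[-2,2]$. Together with the coefficient bound, this gives (4.2).

The Taylor polynomial of degree $2N$ of $x\mapsto\hat A(\xi_0x)$ has coefficients $(i\xi_0)^jm_j/j!$. On $[-1,1]$ it is bounded by $\varepsilon+2(2\xi_0)^{2N+1}/(2N+1)!$. The coefficient bound gives (4.3). □

For distributions $G_0,G_1$ on $[-1,1]$, define
$$A=G_1*G_0^\vee-G_0*G_1^\vee.\tag{4.4}$$
The next lemma is a stable form of Theorem 2.1.

**Lemma 4.3.** *Suppose that $G_0(\{0\})\ge1-\bar w$ and that $G_j(S_j)\ge1-\eta$ for $\kappa$-asymmetric sets $S_0,S_1$. Then*
$$W_1(G_0,G_1)\le\frac{20\eta+2|A|_{-1}/\kappa}{1-2\bar w}.$$

*Proof.* We may assume that both sets contain zero. Put $\Lambda=2/\kappa$. Let $\mathcal B$ be the set of $\Lambda$-Lipschitz functions bounded by one, and let $\|\nu\|_{\mathcal B}=\max_{g\in\mathcal B}\int g\,d\nu$.

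We first choose a normalization. For $b\in[0,4]$, let $I_b$ be the set of values $g(0)$ taken by the maximizers $g$ for $G_1-bG_0$. It is a non-empty interval, and $b\mapsto I_b$ has a closed graph by the Arzelà–Ascoli theorem. Clearly $1\in I_0$. Also $I_4\subset[-1,0)$, since $g=-1$ gives the value $3$, while $g(0)\ge0$ gives at most $1+4\bar w<3$. By connectedness, $0\in I_b$ for some $b$. For this $b$, put $D=G_1-bG_0$, and take $g\in\mathcal B$ with
$$g(0)=0,\qquad\int g\,dD=\|D\|_{\mathcal B}.$$

Next we replace $g$ by an odd function. If $z,z'$ belong to the same $S_j$, then
$$|g(z)|+|g(z')|\le\Lambda|z+z'|.\tag{4.5}$$
For $zz'\ge0$ this follows from $g(0)=0$. For $zz'<0$ the right side is at least two. Define
$$u(x)=\max\Big\{\sup_{z\in S_1}\big[g(z)-\Lambda|x-z|\big],\ \sup_{z\in S_0}\big[-g(z)-\Lambda|x+z|\big]\Big\}.$$
Then $u(x)+u(-x)\le0$. For two terms from the same set, this follows from (4.5). For one term from each set, it follows from the Lipschitz property of $g$.

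Thus $\{u(x)-u(-x)\}/2$ is odd and is at least $u(x)$. Let $s$ be its truncation to $[-1,1]$. Then $s\in\mathcal B$ is odd, $s\ge g$ on $S_1$, and $s\le g$ on $S_0$. Consequently,
$$\int s\,dD\ge\|D\|_{\mathcal B}-2(1+b)\eta\ge\|D\|_{\mathcal B}-10\eta.$$

Since $G_0*G_0^\vee$ is symmetric, and translates of $s$ belong to $\mathcal B$,
$$\frac12\int s\,dA=\iint s(x-\theta)\,dD(x)\,dG_0(\theta)\ge(1-2\bar w)\|D\|_{\mathcal B}-10\eta.$$
Here we separated $\theta=0$ from $\theta\ne0$. The left side is at most $|A|_{-1}/\kappa$. Finally, $|1-b|=|D(\mathbb R)|\le\|D\|_{\mathcal B}$, so $W_1(G_0,G_1)\le\|G_1-G_0\|_{\mathcal B}\le2\|D\|_{\mathcal B}$. □

*Proof of Theorem 2.3.* Fix one of the two groups. Write $G=G_{\boldsymbol\mu}$, $f=G*\varphi$ and $\eta=\eta_\kappa(\boldsymbol\mu)$. Define $A$ by (4.4) with $G_0=G$ and $G_1=\tilde G$.

*Step 1: the mixing distribution.* We have $E\hat F=\hat f$ and $E|\hat F(\xi)-\hat f(\xi)|^2\le2/p$. So the event $\mathcal E=\{J(\hat F-\hat f)\le p^{-1/2}\}$ has probability at least $1-2\pi p^{-1/2}$.

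On $\mathcal E$, the true vector satisfies (2.2), because $\hat f\,\overline{\hat G}$ is real. Hence the selected vector has defect at most $\eta$. The triangle inequality also gives
$$J(\hat\varphi\hat A)\le16p^{-1/2}.\tag{4.6}$$
Therefore $\int_{-\xi_0}^{\xi_0}|\hat A|^2\le128p^{-1/2}$. Since $\hat A$ is $4$-Lipschitz and vanishes at zero, it follows that $|\hat A|\le16p^{-1/6}$ on $[-\xi_0,\xi_0]$.

Apply Lemma 4.2 with $N=\lfloor1/(12\ell_p)\rfloor$. Then $N!\le p^{1/12}$ and $(C/\xi_0)^N=p^{o(1)}$. For $p\ge p_0(\xi_0)$ we obtain
$$|A|_{-k}\le C\ell_p^k\quad\text{on }\mathcal E,\qquad1\le k\le4.\tag{4.7}$$
Lemma 4.3 now gives $W_1(\tilde G,G)\le Cd$ on $\mathcal E$. Since $W_1\le2$ always, the first assertion follows.

Under the polynomial lower bound on $|\hat\varphi|$, (4.6) gives $J(\hat A)\le CT^{2\beta}p^{-1/2}+8/T$ for all $T\ge1$. Cutting off the test function outside $[-2,2]$ and using Plancherel's identity gives $|A|_{-1}^2\le CJ(\hat A)$. The choice $T=p^{1/(4\beta+2)}$ yields the stated replacement for $\ell_p$.

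*Step 2: the marginal density.* The mean $f_h$ of $\tilde f$ satisfies $\|f_h-f\|\le\omega(h)$. Also $\mathrm{Var}\,\tilde f(y)\le f_h(y)/(ph)$ and $E|\tilde f-f_h|\le2f_h$. Use the variance bound and the Cauchy–Schwarz inequality on $|y|\le p^{1/4}+2$, and the last bound elsewhere. This gives
$$E\|\tilde f-f\|\le C\varepsilon_p,\qquad\varepsilon_p=h+\omega(h)+P(|z_1|>p^{1/4}).\tag{4.8}$$

*Step 3: reduction to the Bayes risk.* For a rule $t$ with values in $[-1,1]$, let $\rho_t(\theta)=\int|t(y)-\theta|^q\varphi(y-\theta)\,dy$. For $\theta,\theta'\in[-1,1]$,
$$0\le\rho_t\le4,\qquad|\rho_t(\theta)-\rho_t(\theta')|\le4|\theta-\theta'|+4\omega(|\theta-\theta'|).\tag{4.9}$$
Given the coins and the observations in $I$, the contribution of the other group to the average risk is
$$\frac1p\sum_{i\notin I}\rho_{\tilde t}(\mu_i)=\frac12r(\tilde t;G,\varphi)+\frac1{2p}\sum_i\sigma_i\rho_{\tilde t}(\mu_i),$$
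where the $\sigma_i$ are the independent signs given by the coins. Partition $[-1,1]$ into intervals of length at most $h$. By (4.9),
$$E\sup_t\Big|\frac1p\sum_i\sigma_i\rho_t(\mu_i)\Big|\le C\{h+\omega(h)+(ph)^{-1/2}\}.$$
The two groups have the same distribution. Adding their contributions gives
$$\mathrm{Reg}_q(\tilde{\boldsymbol\mu};\boldsymbol\mu,\varphi)\le E\big[\{r(\tilde t;G,\varphi)-r^*(G,\varphi)\}1_{\mathcal E}\big]+C\varepsilon_p.\tag{4.10}$$

*Step 4: the fitted rule.* By subadditivity, $\omega(u)\le(1+u/d)\omega(d)$. On $\mathcal E$, an optimal coupling of $G$ and $\tilde G$, together with (4.9), gives
$$\|\tilde G*\varphi-f\|+\sup_t|r(t;\tilde G,\varphi)-r(t;G,\varphi)|\le C\{d+\omega(d)\}.$$
By (2.1), $\|\tilde\varphi-\varphi\|\le C\|\tilde f-\tilde G*\varphi\|$. Therefore
$$\sup_t|r(t;\tilde G,\tilde\varphi)-r(t;G,\varphi)|\le C\{d+\omega(d)+\|\tilde f-f\|\}.$$
These suprema are over rules with values in $[-1,1]$, which include the oracle. Since $\tilde t$ minimizes $r(\cdot\,;\tilde G,\tilde\varphi)$ among them, its excess risk is at most twice the last bound. Now use (4.8), (4.10) and $h\le d$. □

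### 4.4 Proof of Theorem 2.4

For squared error we need a finer description of how $\tilde G$ differs from $G$.

**Lemma 4.4.** *Let $G_0,G_1$ be distributions on $[-1,1]$ with $G_0(\{0\})\ge1-\bar w$. Suppose that each gives mass at most $\eta$ to one of the two open half-lines. Put $Q=G_1*G_0^{-1}$ and $e_k=\eta+|A|_{-k}$. Then $|Q-\delta_0|_{-2}\le Ce_2$. Moreover, there is a number $v$ with $|v|\le Ce_2$ such that*
$$\Big|\int g\,dQ-g(0)-vg''(0)\Big|\le Ce_4|g|_4\quad\text{for all }g.$$
*The constants depend only on $\bar w$.*

*Proof.* After a reflection, assume that $G_0(-\infty,0)\le\eta$.

Suppose first that $G_1(-\infty,0)\le\eta$. In (2.1), $H^{*k}$ gives mass at most $k\eta\bar w^{k-1}$ to $(-\infty,0)$. Hence $|Q|(-\infty,0)\le C\eta$. Also $Q(\mathbb R)=1$ and
$$Q-Q^\vee=A*G_0^{-1}*(G_0^\vee)^{-1}.$$
Let $g^o(x)=\mathrm{sgn}(x)\{g(|x|)-g(0)\}$. Then
$$\Big|\int g\,dQ-g(0)\Big|\le C\eta\|g\|_\infty+\frac12\Big|\int g^o\,d(Q-Q^\vee)\Big|\le C\eta\|g\|_\infty+C|g^o|_k|A|_{-k}.$$
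We always have $|g^o|_2\le2|g|_2$, which proves the first assertion. If $g''(0)=0$, we also have $|g^o|_4\le2|g|_4$. For general $g$, apply this to $g(x)-g''(0)(1-\cos x)$, and take $v=\int(1-\cos x)\,dQ(x)$.

Suppose instead that $G_1(0,\infty)\le\eta$. Then
$$\int|\theta|\,d(G_0+G_1)\le4\eta+\Big|\int\theta\,d(G_0-G_1)\Big|=4\eta+\frac12\Big|\int x\,dA\Big|\le Ce_4.$$
So $Q-\delta_0=(G_1-G_0)*G_0^{-1}$ satisfies $|Q-\delta_0|_{-1}\le Ce_4$. Both assertions follow with $v=0$. □

*Upper bounds.* On $\mathcal F(L)$ we have $\omega(d)\le Ld$ and $\varepsilon_p\le Cp^{-1/4}$, and we may take $\xi_0=1/(2L)$. The case $q=1$ therefore follows from Theorem 2.3.

Let $q=2$ and work on $\mathcal E$. Apply Lemma 4.4 with $G_0=G$ and $G_1=\tilde G$. Put $e=\eta+\ell_p^4$. By (4.7), $e_4+e_2^2\le Ce$. Write $u_1\approx u_2$ if $\|u_1-u_2\|\le Ce$.

Let $\psi=\tilde G^{-1}*f$. Its derivatives up to order four have bounded $L^1$ norms, and $\varphi=Q*\psi$. Apply the lemma to $g(x)=\int\chi(y)u(y-x)\,dy$, where $|\chi|\le1$ is arbitrary and $u$ is $\psi$ or $\psi''$. This gives $\varphi\approx\psi+v\psi''$ and $v\varphi''\approx v\psi''$. Hence
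$$\psi\approx\varphi-v\varphi''.$$

Put $T_Gu(y)=\int\theta u(y-\theta)\,dG(\theta)$. Let $\zeta$ be smooth and compactly supported, with $\zeta(\theta)=\theta$ on $[-2,2]$. Apply the lemma to
$$g(x)=\iint\chi(y)\,\zeta(\theta+x)\,u(y-\theta-x)\,dG(\theta)\,dy,$$
where $u$ is $\varphi$ or $\varphi''$. Since $G*Q=\tilde G$, we obtain
$$T_{\tilde G}\varphi\approx T_G\varphi+v(T_G\varphi''-2f'),\qquad vT_{\tilde G}\varphi''\approx vT_G\varphi''.$$
Combining these relations, the second derivatives cancel:
$$T_{\tilde G}\psi\approx T_G\varphi-2vf'.\tag{4.11}$$

The oracle is $t^*=T_G\varphi/f$. Where $\tilde f>0$, the rule $\tilde t$ is the truncation of $T_{\tilde G}\tilde\varphi/\tilde f$ to $[-1,1]$. Also $\|\tilde\varphi-\psi\|\le C\|\tilde f-f\|$. Thus, by (4.11),
$$|\tilde t-t^*|f\le|T_{\tilde G}\tilde\varphi-T_G\varphi|+3|\tilde f-f|\le2|v||f'|+\Xi,$$
where $\|\Xi\|\le C(e+\|\tilde f-f\|)$.

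Multiply by $|\tilde t-t^*|\le2$ and integrate. Convolution does not increase Fisher information, so the excess risk $X=\int(\tilde t-t^*)^2f$ satisfies $X\le2|v|\sqrt{LX}+2\|\Xi\|$. Hence $X\le4Lv^2+4\|\Xi\|$. By (4.8) and (4.10), the regret is at most $C(w_-+\ell_p^4)$.

*Lower bounds.* It suffices to treat the terms separately. In each construction below, the expected numbers of negative and positive parameters are at most half of those allowed. By Chernoff's bound, the term $\alpha$ in Lemma 4.1 is then $O(e^{-c\sqrt p})$, which is negligible. Each noise density is one of two fixed smooth densities convolved with a symmetric distribution on $[-1,1]$. It therefore lies in $\mathcal F(L_0)$ for an absolute $L_0$.

*(a) The term $w_-$.* We may assume that $w_-\ge p^{-1/2}$, since otherwise the logarithmic terms dominate. Let $\varphi_1(z)$ be proportional to $\cos^6(\pi z)$ on $[-1/2,1/2]$ and zero elsewhere. Put
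$$G_1=(1-w_-)\delta_0+\tfrac12w_-(\delta_{-1}+\delta_1),\qquad G_0=\delta_0,\qquad\varphi_0=G_1*\varphi_1.$$
The marginals coincide, and both Bayes risks are zero. On $\{|y|>1/2\}$, which has probability $w_-$, the parameter is $0$ in one model and $\mathrm{sgn}(y)$ in the other. So $\Delta\ge w_-/2$.

For the remaining terms, let $N=\lceil5/\ell_p\rceil$. Suppose that a signed measure $\nu$ on $[-1,1]$ has vanishing moments of orders $0,\dots,N$. The Hermite expansion of $\phi(y-x)/\phi(y)$ gives, for large $p$,
$$\|\nu*\phi\|\le\|\nu\|\sum_{k>N}(k!)^{-1/2}\le\|\nu\|p^{-2}.\tag{4.12}$$
Let $K_N$ be the Fejér probability density on $[-\pi,\pi]$, for which $\int K_N(\vartheta)\cos(k\vartheta)\,d\vartheta=(1-|k|/N)_+$.

*(b) The term $\ell_p^4$ for $q=2$.* For a signed measure $M$ on $[-1,1]$, let $\Pi M$ be the restriction of $M-M^\vee$ to $(0,1]$. Then $\|\Pi M\|\le\|M\|$, and odd functions have the same integral under $M$ and $\Pi M$.

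Push $-K_N(\vartheta)\sin(2N\vartheta)\,d\vartheta$ forward by $x=\sin\vartheta$, apply $\Pi$, and call the result $\nu$. Then $\|\nu\|\le1$, and $\nu$ annihilates odd polynomials of degree at most $N$. The sine coefficients of $\sin\vartheta\,|\sin\vartheta|$ are $-8/\{\pi k(k^2-4)\}$ for odd $k$, and zero for even $k$. Hence
$$\int x^2d\nu=\sum_{k\text{ odd}}\frac{4(1-|k-2N|/N)_+}{\pi k(k^2-4)}\ge cN^{-2}.\tag{4.13}$$

For a signed measure $D=D^+-D^-$ on $(0,1]$, put $U_1=D^+-\|D^+\|\delta_0$ and $U_0=D^--\|D^-\|\delta_0$. Let $0<b\le\min(1/32,w_+/4)$, and consider the map
$$D\longmapsto b\nu-\Pi(U_1*U_0^\vee).$$
On the ball $\|D\|\le2b$ we have $\|U_j\|\le4b$. So the map preserves this ball and has Lipschitz constant at most $16b\le1/2$. Let $D$ be its fixed point.

Put $G_j=\delta_0+U_j$ and $M=G_1*G_0^\vee$. The $G_j$ are distributions on $[0,1]$ with mass at most $2b$ away from zero, and $\Pi M=b\nu$. Thus $A=M-M^\vee=b(\nu-\nu^\vee)$ has vanishing moments up to order $N$. By (4.2) and Lemma 4.4 with $\eta=0$,
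$$|G_1-G_0|_{-2}\le C|A|_{-2}\le CbN^{-2}.$$
Since $U_0*U_0^\vee$ is symmetric, the fixed point equation gives
$$\int\theta^2d(G_1-G_0)=b\int x^2d\nu-\int x|x|\,d\{(G_1-G_0)*U_0^\vee\}\ge(cb-Cb^2)N^{-2}.$$
Fix $b$ so small that the right side is at least $cbN^{-2}/2$.

Now take
$$\varphi_0=\phi*\tfrac12(M+M^\vee),\qquad\varphi_1=\phi*G_0*G_0^\vee.$$
Both are symmetric, and both are log-concave by (4.1). Also $f_1-f_0=\frac12\phi*G_0*A$, so $\|f_1-f_0\|\le p^{-2}$ by (4.12).

Let $t$ be any rule, which we may truncate to $[-1,1]$. Let $X_j=\int(t-t_j)^2f_j$ be its excess risk, where $t_j$ is the posterior mean. We have $\int yt_jf_j=\int\theta^2dG_j$ and $\int y^2f_j\le3$. By the Cauchy–Schwarz inequality,
$$\int\theta^2d(G_1-G_0)\le\sqrt{3X_0}+\sqrt{3X_1}+\sqrt6/p.$$
Hence $\Delta\ge cN^{-4}$, and Lemma 4.1 gives the bound.

*(c) The term $\ell_p$ for $q=1$.* The kernel $V=2K_{2N}-K_N$ reproduces trigonometric polynomials of degree at most $N$. It satisfies $\|V\|\le3$ and $|V|\le CN$. Push $V(\vartheta-\pi/2)\,d\vartheta$ forward by $x=(1+\cos\vartheta)/2$, and subtract the result from $\delta_{1/2}$. We obtain a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le4$ and vanishing moments up to order $N$.

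The function $\nu[0,x]$ jumps by one at $1/2$, and is $CN$-Lipschitz on either side within $[1/4,3/4]$. So $|\nu[0,x]|\ge1/4$ on an open interval $I\subset[1/4,3/4]$ of length $c/N$ with endpoint $1/2$.

With $b=w_+/6$, put
$$G_0=(1-b-b\|\nu\|/2)\delta_0+b\delta_1+b\nu^-,\qquad G_1=G_0+b\nu,\qquad\varphi_0=\varphi_1=\phi.$$
By (4.12), $\|f_0-f_1\|\le1/p$. Define
$$\Psi_j(x,y)=\int\mathrm{sgn}(\theta-x)\,\phi(y-\theta)\,dG_j(\theta).$$
The function $\theta\mapsto\mathrm{sgn}(\theta-x)\{\phi(y-\theta)-\phi(y-x)\}$ is bounded and Lipschitz, uniformly in $x$ and $y$. So (4.2) gives, for $x\in I$,
$$\Psi_1(x,y)-\Psi_0(x,y)=-2b\,\phi(y-x)\,\nu[0,x]+O(1/N).\tag{4.14}$$

The atom at zero makes $\Psi_j(x,0)<0$. The atom at one makes $\Psi_j(x,y^*)>0$ for some $y^*$ depending only on $b$. Hence $\Psi_0+\Psi_1$ vanishes at some $y_x\in[0,y^*]$. By (4.14), $\Psi_0$ and $\Psi_1$ have opposite signs there, with absolute values at least $c$. Both are $1$-Lipschitz in $y$, so for $|y-y_x|\le c/2$ they keep these signs and have absolute values at least $c/2$.

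The derivative of $a\mapsto\int|a-\theta|\phi(y-\theta)\,dG_j(\theta)$ is $-\Psi_j(a,y)$ almost everywhere. Therefore the excess risk of a rule $t$ in model $j$ is
$$\iint|\Psi_j(x,y)|\,1\{(t(y)-x)\Psi_j(x,y)<0\}\,dx\,dy.$$
At almost every point where $\Psi_0\Psi_1<0$, one of the two indicators equals one. So $\Delta\ge c|I|\ge c/N$, and Lemma 4.1 completes the proof. □

## 5 Discussion

With known noise, asymmetry of the parameter space helps in placing thresholds. With unknown symmetric log-concave noise, and a fixed non-zero fraction of at most one half, it decides whether the oracle risk can be attained at all. A pair of values $\pm a$ can be absorbed into the noise, and Theorem 2.2 shows that this is the only obstruction.

The results have limits. The worst-case rates are logarithmic, so they do not promise good performance at moderate $p$, although Theorem 2.3 gives polynomial rates for noise such as the Laplace. The estimator of Section 2.3 needs a bound on the parameters and the constants $\bar w$ and $\kappa$, and we have not studied its computation. The regret is additive, so the bounds say little when the non-zero fraction tends to zero quickly.

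Two questions about rates remain open. Our lower bound of order $w_-$ uses a noise density that is not log-concave, and the exact dependence on $w_-$ within the log-concave class is not determined here. We have also proved the rate $\ell_p^4$ only for smooth noise and nearly one-signed parameters. We do not know whether it extends to all log-concave densities, or to two-signed $\kappa$-asymmetric parameter spaces.
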